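\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,algorithm,algorithmic,geometry,hyperref}
\newcommand{\spara}[1]{\smallskip\noindent{\bf #1}}
\newcommand{\step}[1]{\smallskip\noindent\underline{#1}}
\newcommand{\tec}{\textsc{Tectonic}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}
\title{When does triangle thresholding produce triangle expanders?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \tec{} heuristic of Tsourakakis, Pachocki, and Mitzenmacher deletes each edge $uv$ that lies in fewer than $\theta(\deg u+\deg v)$ triangles and outputs the connected components. We ask what happens when it is repeated until nothing changes, and find a phase transition at $\theta=1/3$. Let $\eps=3-1/\theta$. If $\eps>0$, then every cut $(S:\bar S)$ of every resulting cluster has at least $\eps|S||\bar S|$ edges. In fact, all pairs of vertices in the cluster can simultaneously exchange $\eps$ units of flow. The constant is optimal for every $\theta$. The clusters are triangle expanders, and their worst-case triangle conductance is $(1-o(1))\eps$ as $\eps\to0$. They also solve correlation clustering within a factor $1/\eps+O(1)$, which is tight. All of these guarantees fail for $\theta\le1/3$. Finally, we show that normalizing triangle counts by the sum of the degrees is optimal among monotone, scale-invariant edge scores.
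\end{abstract}

\section{Introduction}

This paper studies the following question: {\em if every edge of a cluster lies in many triangles, must the cluster be hard to split?}
Tsourakakis, Pachocki, and Mitzenmacher \cite{tpm} introduced two ways of using triangles to describe a community. The first is global: a {\em triangle expander} is a graph with no cut of small triangle conductance. The second is local: their heuristic \tec{} keeps an edge when its triangle count, divided by the sum of the degrees of its endpoints, is at least $\theta$. Their paper does not relate the two.

A single pass of \tec{} cannot guarantee expansion. In the $k$-th power of a long cycle, consecutive vertices have score $(k-1)/(2k)$, so for any $\theta<1/2$ and large $k$ the whole cycle is returned as one cluster. These edges survive because of triangles that the same pass destroys. It is therefore natural to run the heuristic again, and to continue until it deletes nothing. We show that the resulting clusters are guaranteed to be triangle expanders exactly when $\theta>1/3$.

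\spara{Contributions.} Let $\eps=3-1/\theta$. Our results make no assumption on the degrees.
\begin{itemize}
\item We prove an exact local-to-global inequality. If $\eps>0$ and \tec{} deletes no edge of a connected graph, then at least an $\eps$ fraction of the vertex pairs across every cut are edges. The same bound holds for all-pairs flows, and it is best possible (Theorem~\ref{thm:flow}).
\item We show that the worst-case triangle conductance of such graphs is zero for $\theta\le1/3$, positive for $\theta>1/3$, and asymptotic to $\eps$ as $\theta$ decreases to $1/3$ (Theorem~\ref{thm:tri}).
\item We show that iterated \tec{} is a constant-factor approximation for correlation clustering exactly when $1/3<\theta<1/2$. Near $1/3$ we determine its ratio up to an additive constant (Theorem~\ref{thm:cc}).
\item We justify the normalization by $\deg u+\deg v$, which is a heuristic choice in \cite{tpm}. Any monotone, scale-invariant score begins to guarantee expansion at precisely the threshold where it rejects all edges of \tec{} score at most $1/3$ (Theorem~\ref{thm:score}).
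\end{itemize}

These are worst-case statements. The value $\theta=0.06$ that works well in the experiments of \cite{tpm} is below the transition, and our results do not explain its success.

\spara{Roadmap.} Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:alg} describes the algorithm and states its guarantees. Section~\ref{sec:found} contains the two structural theorems and all proofs.

\spara{Notation.} Graphs $G(V,E)$ are finite, simple, and undirected, with $n$ vertices and $m$ edges. We write $N[u]$ for the neighborhood of $u$ including $u$, and $n_u=|N[u]|$. An edge $uv$ lies in $t(u,v)$ triangles, and $e(S:\bar S)$ edges leave a set $S$. For any two vertices, let
$$\sigma(u,v)=|N[u]\cap N[v]|,\qquad \delta(u,v)=|N[u]\,\triangle\, N[v]|.$$

\section{Related Work}\label{sec:related}

\spara{Triangle conductance.} Let $T(S)$ be the sum of $t(u,v)$ over the edges leaving $S$, and let $W(S)=\sum_{u\in S}\sum_{v:uv\in E}t(u,v)$. Thus $T(S)$ is twice the number of triangles split by $S$, and $W(S)$ is twice its triangle volume. The triangle conductance \cite{tpm,bgl} is
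$$\phi_3(G)=\min_{\emptyset\ne S\subsetneq V}\frac{T(S)}{\min(W(S),W(\bar S))}.$$
A family of graphs consists of triangle expanders if $\phi_3$ is bounded away from zero on it. Gleich and Seshadhri \cite{gs} showed that a very large clustering coefficient forces some neighborhood to have a small boundary. Our question concerns the inside of a cluster.

\spara{Edge thresholding.} Filtering edges by neighborhood similarity is a standard technique \cite{scan,spr}. Repeatedly deleting edges of low Jaccard similarity is the cleaning procedure of Gupta, Roughgarden, and Seshadhri \cite{grs}, and Algorithm~\ref{alg:it} is essentially that procedure. They use a small threshold, and obtain dense clusters from a separate extraction step.

\spara{Correlation clustering.} The cost of a partition is the number of edges between its parts plus the number of non-edges inside them \cite{bbc}. Cohen-Addad et al.\ \cite{clmnpt} approximate the minimum cost within a constant factor. They keep edges whose endpoints have nearly equal neighborhoods, and then delete edges between vertices that have lost many neighbors. Other methods, such as pivoting \cite{acn}, have much better ratios than ours. Our aim is to find the exact range in which thresholding alone works.

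\spara{Discrete curvature.} For an edge $uv$, the difference $\sigma-\delta=3t(u,v)+4-\deg u-\deg v$ is Forman's curvature \cite{forman}, with the triangles taken as $2$-cells. This is the closest earlier appearance of the constant $1/3$. Positive curvature gives diameter and eigenvalue bounds \cite{forman,ollivier,jl,jm}. For regular graphs these already imply expansion when $\theta>1/3$. In general they bound the second Laplacian eigenvalue below by $\min_E(\sigma-\delta)$, which in our setting yields
$$e(S:\bar S)\ \ge\ \frac{\min_E\sigma}{n}\cdot\eps|S||\bar S|.$$
Theorem~\ref{thm:flow} removes the first factor and extends the bound to flows. Passing from cuts to flows by the general theorem of Leighton and Rao \cite{lr} would lose a further factor of order $\log n$.

\section{Algorithms}\label{sec:alg}

\subsection{Theoretical Framework}

Every edge has $t(u,v)<(\deg u+\deg v)/2$, so we assume $0<\theta<1/2$ throughout, and set $\eps=3-1/\theta<1$.

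\begin{definition}
A graph is {\em $\theta$-stable} if $t(u,v)\ge\theta(\deg u+\deg v)$ for every edge $uv$.
\end{definition}

On an edge we have $\sigma=t+2$ and $\delta=\deg u+\deg v-2t-2$. Hence every edge of a $\theta$-stable graph satisfies
\begin{equation}\label{eq:local}
\delta(u,v)\le(1-\eps)\,\sigma(u,v).
\end{equation}
Also $n_u+n_v=2\sigma+\delta$, $n_u\le\sigma+\delta$, and $t(u,v)\le\deg v$. So for $\theta>1/3$ every edge satisfies
\begin{equation}\label{eq:half}
\sigma(u,v)\ge\frac{n_u+n_v}{3},\qquad \sigma(u,v)\ge\frac{n_u}{2},\qquad t(u,v)\ge\frac{\deg u}{2}.
\end{equation}

\spara{Two overlapping cliques.} Let $B_{a,h}$ be the union of two cliques of size $a+h$ that share $h$ vertices. Its edges of lowest score join a shared vertex to an unshared one. They lie in $a+h-2$ triangles and have degree sum $3a+2h-2$. Therefore $B_{a,h}$ is $\theta$-stable if and only if $h\ge\eps(a+h-2)+4$.

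We take $h=4$ when $\theta\le1/3$. When $\theta>1/3$ we take the least admissible $h$, so that $h/(a+h)\to\eps$ as $a\to\infty$. If $S$ is the unshared part of one clique, then $W(S)\le W(\bar S)$ and
\begin{equation}\label{eq:example}
\frac{e(S:\bar S)}{|S||\bar S|}=\frac{h}{a+h},\qquad \frac{T(S)}{W(S)}=\frac{h}{a+h-1}.
\end{equation}

\subsection{Iterated TECTONIC}

\begin{algorithm}[ht]
\caption{\label{alg:it} Iterated \tec}
\begin{algorithmic}
\REQUIRE Connected graph $G(V,E)$, threshold $\theta$
\STATE $H\leftarrow G$
\WHILE{some edge $uv$ of $H$ has $t_H(u,v)<\theta(\deg_Hu+\deg_Hv)$}
\STATE Delete any nonempty set of such edges from $H$
\ENDWHILE
\STATE Output the connected components of $H$
\end{algorithmic}
\end{algorithm}

Each output component is $\theta$-stable, and our results hold for every order of deletions. The score of an edge can decrease only when the edge loses a triangle. So after listing the triangles, which takes $O(m^{3/2})$ time \cite{cn}, the whole loop can be run with a queue in constant additional time per edge and per triangle.

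\begin{theorem}\label{thm:cc}
Let $G$ be connected and not complete, and let $\OPT$ be its minimum correlation clustering cost. If $1/3<\theta<1/2$, the output of Algorithm~\ref{alg:it} has cost at most
$$\Big(\frac1\eps+\frac{36}{(1-2\theta)^2}\Big)\OPT,$$
and its worst-case ratio is at least $1/\eps-1$. If $\theta\le1/3$, its worst-case ratio is $\Omega(n)$.
\end{theorem}

\subsection{The Choice of Normalization}

A {\em score} is a continuous function $F(t,d,d')$, defined for $d,d'>0$ and $0\le t\le\min(d,d')$, with three properties. It is symmetric in $d$ and $d'$, it is non-increasing in each of them, and it is unchanged when all three arguments are scaled together. An edge $uv$ {\em passes} at threshold $\tau$ if $F(t(u,v),\deg u,\deg v)\ge\tau$.

\begin{theorem}\label{thm:score}
Let $F$ be a score and let $\tau^*=\max_{1\le d\le2}F(1,d,3-d)$.
\begin{itemize}
\item[(i)] If $\tau>\tau^*$, there is a $\theta>1/3$ such that \tec{} keeps every edge that passes. Consequently, the connected graphs in which all edges pass are triangle expanders.
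\item[(ii)] If $\tau<\tau^*$, there are connected graphs of bounded degree in which all edges pass and $\phi_3$ is arbitrarily small.
\end{itemize}
\end{theorem}

The critical threshold is $1/2$ for the Jaccard score $t/(d+d'-t)$, which is equivalent to that of \tec. It is $2/3$ for $t/\max(d,d')$, and $1/\sqrt2$ for the cosine score $t/\sqrt{dd'}$. For $t/\min(d,d')$ it is $1$, so no usable threshold guarantees expansion.

\section{Theoretical Foundations}\label{sec:found}

\subsection{Preliminaries}

In this subsection $G$ is connected and $\theta$-stable, with $\theta>1/3$. The three lemmas are used only for Theorem~\ref{thm:tri}.

\begin{lemma}\label{lem:geo}
Every vertex $v$ on a shortest path from $x$ to $z$ has $n_v\ge\frac12\min(n_x,n_z)$.
\end{lemma}

\noindent{\em Proof.} Let the path be $v_0,\dots,v_D$ with $D\ge1$. Put $Y_i=N[v_{i-1}]\cap N[v_i]$ and $y_i=|Y_i|$. For $1<i<D$, the sets $Y_{i-1}$ and $Y_{i+1}$ are disjoint, since $v_{i-2}$ and $v_{i+1}$ are at distance $3$. Both lie in $N[v_{i-1}]\cup N[v_i]$, so \eqref{eq:local} gives $y_{i-1}+y_{i+1}\le2y_i$. By concavity and \eqref{eq:half}, every $y_i$ is at least $\min(y_1,y_D)\ge\frac12\min(n_x,n_z)$. $\blacksquare$

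\smallskip
The next lemma is a case of Forman's vanishing theorem \cite{forman}. We include its short proof.

\begin{lemma}\label{lem:exact}
Let $\omega(u,v)=-\omega(v,u)$ be a function on oriented edges that sums to zero around every triangle. Then $\omega(u,v)=g(v)-g(u)$ for some $g:V\to\mathbb R$.
\end{lemma}

\noindent{\em Proof.} Set $\omega(u,u)=0$. After subtracting the orthogonal projection of $\omega$ onto the gradients, we may assume $\sum_{z\in N[u]}\omega(u,z)=0$ for all $u$. Choose an edge with $\omega(u,v)=M=\max|\omega|$. Each $z\in N[u]\cap N[v]$ has $\omega(u,z)-\omega(v,z)=M$, so
$$0=\sum_{z\in N[u]}\omega(u,z)-\sum_{z\in N[v]}\omega(v,z)\ge\big(\sigma(u,v)-\delta(u,v)\big)M.$$
By \eqref{eq:local}, $M=0$. $\blacksquare$

\smallskip
Given a cut $(U:\bar U)$, call a vertex $h$ {\em mixed} if each side contains at least a quarter of $N[h]$. Call a vertex {\em $r$-pure} if it has at most $r$ neighbors on the side opposite to its own.

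\begin{lemma}\label{lem:hub}
(i) Suppose $uv$ is an edge, $|N[u]\cap U|\ge n_u/4$, and $|N[v]\cap\bar U|\ge n_v/4$. Then $u$ or $v$ is mixed.

(ii) Suppose $A=N[h]\cap U$ and $B=N[h]\cap\bar U$ each contain an $r$-pure vertex. Then $\big||A|-|B|\big|\le2r$. Every $r$-pure $x\in A$ has $|N[x]\triangle A|\le5r$, and likewise for $B$.
\end{lemma}

\noindent{\em Proof.} (i) By \eqref{eq:half}, one side contains at least $\max(n_u,n_v)/4$ vertices of $N[u]\cap N[v]$. If that side is $U$ then $v$ is mixed, and otherwise $u$ is.

(ii) For an $r$-pure $x\in A$,
$$|(N[x]\cap U)\triangle A|+|B|-r\le\delta(x,h)\le\sigma(x,h)\le|A|+r.$$
Thus $|B|\le|A|+2r$, and by symmetry $|A|\le|B|+2r$. The same display now gives $|(N[x]\cap U)\triangle A|\le4r$, and at most $r$ vertices of $N[x]$ lie outside $U$. $\blacksquare$

\subsection{Cuts and flows}

A {\em semimetric} is a metric in which distinct points may be at distance zero.

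\begin{theorem}\label{thm:flow}
Let $G$ be a connected graph whose edges satisfy \eqref{eq:local} with $\eps>0$, for instance a connected $\theta$-stable graph with $\theta>1/3$. Then every semimetric $\rho$ on $V$ satisfies
\begin{equation}\label{eq:metric}
\sum_{uv\in E}\rho(u,v)\ \ge\ \eps\sum_{\{u,v\}\subseteq V}\rho(u,v).
\end{equation}
In particular, $e(S:\bar S)\ge\eps|S||\bar S|$ for every $S\subseteq V$. For each $\theta\in(1/3,1/2)$ the constant $\eps$ is best possible for $\theta$-stable graphs, even for cuts.
\end{theorem}

By the linear programming duality for concurrent flow \cite{lr}, \eqref{eq:metric} says that all pairs of vertices can simultaneously exchange $\eps$ units of flow over edges of unit capacity. Taking $S$ to be one vertex shows that every degree is at least $\eps(n-1)$. Since the volume of $S$ is at most $|S|^2+e(S:\bar S)$, the edge conductance is at least $\eps/(1+\eps)$.

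\subsection*{Proof of Theorem~\ref{thm:flow}}

We take a worst semimetric, and compare it with the ones obtained by collapsing a single neighborhood to a point. This move resembles a step of the pivot algorithm \cite{acn}.

Assume $n\ge2$. By compactness, some nonzero semimetric $\rho$ minimizes the ratio of its sum over edges to its sum over pairs. Let $\kappa\le1$ be that ratio. For $x\in V$, let $\pi_x$ send every vertex of $N[x]$ to $x$ and fix all other vertices. Then $\rho_x(u,v)=\rho(\pi_xu,\pi_xv)$ is a semimetric. Put $R=\sum_{x}(\rho_x-\rho)$. By the choice of $\rho$,
\begin{equation}\label{eq:opt}
\sum_{uv\in E}R(u,v)\ \ge\ \kappa\sum_{\{u,v\}\subseteq V}R(u,v).
\end{equation}
Sorting the vertices $x$ according to which of $u,v$ lie in $N[x]$, we find
\begin{equation}\label{eq:R}
R(u,v)=\sum_{x\in N[u]\setminus N[v]}\rho(x,v)+\sum_{x\in N[v]\setminus N[u]}\rho(x,u)-|N[u]\cup N[v]|\,\rho(u,v).
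\end{equation}
Define three sums over unordered pairs of distinct vertices:
$$P=\sum_{uv\in E}\sigma(u,v)\rho(u,v),\quad Q=\sum_{uv\in E}\delta(u,v)\rho(u,v),\quad X=\sum_{uv\notin E}\sigma(u,v)\rho(u,v).$$

\step{Sum over edges.} The positive terms of \eqref{eq:R} are distances between non-adjacent vertices. When we sum over edges, each non-adjacent pair occurs twice for each of its common neighbors. The negative terms total $P+Q$. So the left side of \eqref{eq:opt} is $2X-P-Q$.

\step{Sum over pairs.} Now a non-adjacent pair $\{x,v\}$ occurs $n_x+n_v$ times among the positive terms. Its net coefficient is $n_x+n_v-|N[x]\cup N[v]|=\sigma(x,v)$. Adjacent pairs occur only in the negative terms. So the right side of \eqref{eq:opt} is $\kappa(X-P-Q)$, and we obtain
$$(2-\kappa)X\ge(1-\kappa)(P+Q).$$

\step{Triangle inequality.} The quantity $X$ is the sum, over induced paths with two edges, of the distance between the endpoints. An edge $uv$ lies in exactly $\delta(u,v)$ such paths, so $X\le Q$. It follows that $Q\ge(1-\kappa)P$. On the other hand, $Q\le(1-\eps)P$ by \eqref{eq:local}. Since $G$ is connected and $\rho\ne0$, we have $P>0$. Therefore $\kappa\ge\eps$.

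The cut bound is the case $\rho(u,v)=|\mathbf 1_S(u)-\mathbf 1_S(v)|$, and \eqref{eq:example} shows that it is best possible. $\blacksquare$

\subsection{Triangle expanders}

Let $\Phi(\theta)$ be the infimum of $\phi_3(G)$ over connected $\theta$-stable graphs with at least one edge.

\begin{theorem}\label{thm:tri}
If $\theta\le1/3$, then $\Phi(\theta)=0$. If $1/3<\theta<1/2$, then $\theta\eps^2\le\Phi(\theta)\le\eps$. As $\theta$ decreases to $1/3$,
$$\Phi(\theta)=(1-o(1))\,\eps.$$
\end{theorem}

The last statement needs more than Theorem~\ref{thm:flow}, because the edges of a cut could lie in far fewer triangles than the edges on either side. We rule this out by showing that a graph with $\phi_3\le\eps$ is close to a union of cliques of equal size, apart from vertices of lower degree.

\subsection*{Proof of Theorem~\ref{thm:tri}}

The upper bounds follow from \eqref{eq:example}. Let $\theta>1/3$. All degrees are at least $\eps(n-1)$, so every edge lies in at least $2\theta\eps(n-1)$ triangles. By Theorem~\ref{thm:flow},
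\begin{equation}\label{eq:crude}
T(S)\ge2\theta\eps^2(n-1)|S||\bar S|.
\end{equation}
Taking $|S|\le n/2$ and using $W(S)\le|S|(n-1)^2$ gives $\phi_3\ge\theta\eps^2$.

For the asymptotic statement, suppose there is a sequence of connected stable graphs with $\eps\to0$ and $\phi:=\phi_3(G)\le(1-\gamma)\eps$, for a fixed $\gamma>0$. Asymptotic notation refers to this sequence, and we pass to subsequences when needed. Among the cuts attaining $\phi$, choose $(S:\bar S)$ with the fewest edges, and write $T=T(S)$.

\step{Claim 1: Every cut edge has a mixed endpoint.}
Give each edge the weight $t$. Let a vertex $v$ of degree $d$ have $k$ neighbors on its own side. Let $w_1$ be the total weight of its edges to that side, and $w_2$ the weight of its other edges. Moving $v$ across the cut gives
$$T+w_1-w_2\ge\phi\big(\min(W(S),W(\bar S))-w_1-w_2\big).$$
So $w_2-w_1\le\phi(w_1+w_2)$, and $w_2\le\frac32w_1$ once $\phi\le\frac15$. We have $w_1\le kd$, and $w_2\ge(d-k)d/2$ by \eqref{eq:half}. Hence $k\ge d/4$, and at least a quarter of $N[v]$ lies on the side of $v$. Lemma~\ref{lem:hub}(i) gives the claim.

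\step{Claim 2: The cut edges are connected through triangles.}
Suppose they split into two nonempty classes, with no triangle meeting both. The gradient of $\mathbf 1_S$, restricted to either class, sums to zero around every triangle. By Lemma~\ref{lem:exact} we can write $\mathbf 1_S=g_1+g_2$, where $g_i$ is integer-valued and changes exactly on the edges of class $i$.

Each nontrivial level set $\{g_i>j\}$ cuts fewer edges than $S$, so its triangle conductance exceeds $\phi$. Let $\|g\|=\min_c\sum_vW(\{v\})|g(v)-c|$. This is a seminorm, and the minimum is attained at a weighted median. Therefore
$$T=\sum_{i,j}T(\{g_i>j\})>\phi\sum_{i,j}\min\big(W(\{g_i>j\}),W(\{g_i\le j\})\big)=\phi(\|g_1\|+\|g_2\|)\ge\phi\|\mathbf 1_S\|=T,$$
a contradiction.

\step{Claim 3: The cut is thin.}
Let $s$ be the largest value of $n_v$ at an endpoint of a cut edge. We show that $T=o(s^3)$.

Apply Lemma~\ref{lem:geo} to vertices of largest degree in $S$ and in $\bar S$. It shows that on one side, say $S$, every vertex has $n_v\le2s$. So $W(S)\le4s^2|S|$. Counting triangles gives $W(\bar S)\le|\bar S|^3+2T$. Since $T\le\eps\min(W(S),W(\bar S))$, for $\eps\le1/4$ we get
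\begin{equation}\label{eq:upper}
T\le4\eps s^2|S|,\qquad T\le2\eps|\bar S|^3.
\end{equation}
Combining these with \eqref{eq:crude},
$$T\ge\tfrac12(\eps|S|)^2|\bar S|\ge\frac12\Big(\frac{T}{4s^2}\Big)^2\Big(\frac{T}{2\eps}\Big)^{1/3}.$$
Thus $T=O(\eps^{1/4}s^3)$. In particular $s\to\infty$, since $T\ge1$.

\step{Claim 4: The cut runs between two equal near-cliques.}
Put $r=\sqrt{600T/s}=o(s)$. Every edge at a vertex with $n_v\ge s/100$ has weight at least $s/300$. So at most $600T/(rs)=r$ such vertices fail to be $r$-pure. If $h$ is mixed and $n_h\ge s/50$, then every $v\in N[h]$ has $n_v\ge s/100$. Hence all but $r$ vertices of $N[h]$ are $r$-pure, and Lemma~\ref{lem:hub}(ii) applies to $h$.

Take a cut edge with an endpoint attaining $s$, and let $h_0$ be a mixed endpoint of that edge. Set
$$A=N[h_0]\cap S,\qquad B=N[h_0]\cap\bar S,\qquad a=n_{h_0}/2\in[s/4,s/2].$$
Then $|A|,|B|=a+O(r)$. Call $h$ a {\em hub} if $|(N[h]\cap S)\triangle A|\le10r$ and $|(N[h]\cap\bar S)\triangle B|\le10r$.

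Suppose $h$ is mixed, $n_h\ge s/50$, and $N[h]$ contains more than $r$ vertices of $A$. One of these vertices is $r$-pure, and its closed neighborhood is within $5r$ of both $A$ and $N[h]\cap S$. So the first hub condition holds. The same argument applies to $B$ and the second condition.

We show that every cut edge has a hub as an endpoint. The vertex $h_0$ is a hub. By Claim 2, it suffices to consider a cut edge that shares a triangle with a cut edge containing a hub $h$. Let $h'$ be a mixed endpoint of the new edge. Then $h'\in N[h]$, so $\sigma(h,h')\ge n_h/2=a-O(r)$. Hence $n_{h'}\ge s/50$, and $N[h']$ contains more than $r$ vertices of $A$ or of $B$, say of $A$. The first hub condition follows, and Lemma~\ref{lem:hub}(ii) gives $n_{h'}=2a+O(r)$. Now \eqref{eq:half} gives $\sigma(h,h')\ge4a/3-O(r)$. So $N[h']$ contains at least $a/3-O(r)>r$ vertices of $B$, and $h'$ is a hub. Errors do not accumulate, because every hub is compared with the same sets $A$ and $B$.

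By \eqref{eq:half}, every edge at a hub has weight at least $a-O(r)$. Theorem~\ref{thm:flow} now gives
\begin{equation}\label{eq:lower}
T\ge(1-o(1))\,\eps a|S||\bar S|.
\end{equation}
Comparison with \eqref{eq:upper} shows first that $|\bar S|=O(s)$, and then that $|S|=O(s)$. Thus $n=O(s)$.

\step{Claim 5: All but $o(s)$ vertices have degree at most $a+o(s)$.}
Call a set $K$ a {\em block} if $|K|=a+o(s)$ and all but $o(s)$ vertices $x\in K$ have $|N[x]\triangle K|=o(s)$, uniformly in $x$. The set $A$ is a block. Let $U$ be a nonempty union of a bounded number of disjoint blocks. Since $n=O(s)$, we have $e(U:\bar U)=o(s^2)$. So for some $r'=o(s)$, all but $r'$ vertices are $r'$-pure for this cut.

If no $r'$-pure vertex outside $U$ has degree above $a$, the claim holds. Otherwise take such a vertex $z$, and a vertex $x\in U$ whose closed neighborhood is within $o(s)$ of its block. Most of $N[x]$ lies in $U$, and most of $N[z]$ lies outside. By Lemmas~\ref{lem:hub}(i) and~\ref{lem:geo}, a shortest path from $x$ to $z$ contains a vertex $h$ that is mixed for $(U:\bar U)$ and has $n_h\ge a/2-o(s)$.

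Apply Lemma~\ref{lem:hub}(ii) to $h$. All but $o(s)$ vertices of $N[h]\cap U$ are $r'$-pure and have degree $a+o(s)$, so $|N[h]\cap U|=a+o(s)$. It follows that $N[h]\cap\bar U$ is a block disjoint from $U$. Add it to $U$ and repeat. Since $n=O(s)$, the process ends after a bounded number of steps, which proves the claim.

\step{Triangle conductance.}
By Claim 5 and $n=O(s)$,
$$\min(W(S),W(\bar S))\le a^2\min(|S|,|\bar S|)+o(s^3).$$
Both sides of the cut have at least $a-o(s)$ vertices, since they contain $A$ and $B$. So \eqref{eq:lower} gives
$$\phi\ge(1-o(1))\,\eps\,\frac{\max(|S|,|\bar S|)}{a}\ge(1-o(1))\,\eps.$$
This contradicts $\phi\le(1-\gamma)\eps$. $\blacksquare$

\subsection{Guarantees for the algorithms}

We now deduce the two theorems of Section~\ref{sec:alg}.

\subsection*{Proof of Theorem~\ref{thm:cc}}

Fix an optimal partition. Write $\OPT=\OPT_++\OPT_-$, where $\OPT_+$ counts the edges between its parts and $\OPT_-$ counts the non-edges inside them.

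\step{Non-edges inside output clusters.}
Let $K$ be a component of the final graph $H$. Apply Theorem~\ref{thm:flow} in $H[K]$ to $K\cap C$, and sum over the optimal parts $C$. At least an $\eps$ fraction of the pairs in $K$ that the optimum separates are edges. So the output clusters contain at most $\OPT_-+(1/\eps-1)\OPT_+$ non-edges of $G$.

\step{Deleted edges.}
At most $\OPT_+$ deleted edges join different optimal parts. For the others we use the usual division into good and bad vertices \cite{bbc}. Let $\eta=(1-2\theta)/6$. For $v$ in an optimal part $C$, put $b(v)=|N_G[v]\triangle C|$, and let $b(C)=\sum_{v\in C}b(v)$. Then $\sum_Cb(C)=2\OPT$. Also $b(C)\ge1$, because $G$ is connected and not complete. We show that at most $b(C)/(2\eta^2)$ edges inside $C$ are deleted.

This is clear if $b(C)>\eta^2|C|^2$. Otherwise $\eta|C|\ge1$. Call $v\in C$ good if $b(v)\le\eta|C|$, and bad otherwise. At most $\eta|C|$ vertices of $C$ are bad. As long as no edge between good vertices of $C$ has been deleted, each such edge lies in at least $(1-3\eta)|C|-2\ge(1-5\eta)|C|$ triangles. Its degree sum is at most $2(1+\eta)|C|$. Since $1-5\eta\ge(1-6\eta)(1+\eta)=2\theta(1+\eta)$, no such edge is ever deleted. A bad vertex $v$ has fewer than $|C|<b(v)/\eta$ edges inside $C$. So at most $b(C)/\eta\le b(C)/(2\eta^2)$ edges inside $C$ are deleted.

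Altogether the cost is at most $\OPT_-+\OPT_+/\eps+\OPT/\eta^2$, which gives the upper bound.

\step{Lower bounds.}
On the stable graph $B_{a,h}$ the algorithm returns one cluster, at cost $a^2$. Splitting off the unshared part of one clique costs $ah$. The ratio $a/h$ tends to $1/\eps-1$ when $\theta>1/3$, and equals $(n-4)/8$ when $\theta\le1/3$. $\blacksquare$

\subsection*{Proof of Theorem~\ref{thm:score}}

(i) Suppose $d+d'\ge3t>0$. We can lower $d$ and $d'$, keeping both at least $t$, until their sum is $3t$. Hence $F(t,d,d')\le\tau^*$, and by continuity this also holds for $t=0$. After scaling to $t=1$, the triples with $F\ge\tau$ therefore form a compact subset of $\{d,d'\ge1,\ d+d'<3\}$. On this subset $d+d'\le3-\eps$ for some $\eps\in(0,1)$. Take $\theta=1/(3-\eps)$ and apply Theorem~\ref{thm:tri}.

(ii) Choose a rational $p\in(0,1)$ with $F(1,1+p,2-p)>\tau$. Replace the vertices of a cycle of length $2L$ by cliques whose sizes alternate between $pk$ and $(1-p)k$, and join consecutive cliques completely. As $k\to\infty$, the score of an edge between cliques tends to $F(1,1+p,2-p)$. The score of an edge inside a clique tends to $F(1,1,1)\ge\tau^*$. So for a fixed large $k$, all edges pass for every $L\ge2$. Cutting the cycle in half gives $\phi_3=O(1/L)$. $\blacksquare$

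\section{Conclusion}

Above $\theta=1/3$, a test that looks only at the two endpoints of an edge certifies that every cut of a cluster is dense and that the cluster is a triangle expander. At or below $1/3$, it cannot separate two large cliques that share four vertices.

Several questions remain. First, we determined $\Phi(\theta)$ asymptotically near $1/3$, but not its exact value at a fixed $\theta>1/3$. Second, we do not know how many parallel rounds Algorithm~\ref{alg:it} can need. Third, one can score edges by counts of larger cliques, and ask for the threshold that guarantees the corresponding motif expansion. Finally, we have not run experiments, and it would be useful to know how much of a real network survives at thresholds just above $1/3$.

\end{document}
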